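# Empirical Gittins: A Short Proof from the Busy Period Tree

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An M/G/1 scheduler that cannot see job sizes, but has samples of them, can run the Gittins policy of the empirical distribution. Ramakrishna, Harlev, and Scully [5, Theorem 2.6] proved that when the size distribution has finite support, this *empirical Gittins* policy nearly matches the mean response time of true Gittins with high probability. Apart from a Chernoff bound, their proof has three layers.

(a) Two perturbation lemmas show that the empirical and true Gittins ranks are close.

(b) A cited theorem [7, Theorem 16.5] turns nearly correct ranks into nearly optimal mean response time.

(c) That theorem rests on the general theory of Gittins in the M/G/1 [7–9]: an optimal stopping game, the WINE identity derived from it, and a steady-state work decomposition law.

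Almost all of the difficulty lies in (b) and (c). *Is there a direct route to the guarantee?*

### 1.1 Our Work: One Tree for All Policies

We give a self-contained proof with the same constants. We draw a busy period as a tree that is the same under every policy. The parts of the tree with rank at most a given threshold form clusters. A policy that follows the ranks serves each cluster without interruption, and no policy can clear a cluster faster. It follows that empirical Gittins is *exactly* optimal in the true queue for a certain holding cost $h$ (Section 2.1). A telescoping sum shows that $h$ is close to 1 when the empirical tail is accurate (Section 2.2), which is likely given enough samples (Section 2.3).

The proof never compares two rank functions and does not assume that Gittins is optimal. It uses neither optimal stopping nor work decomposition. Its outside inputs are Poisson memorylessness, the renewal-reward theorem, and the Chernoff bound.

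### 1.2 Related Work: Robustness and Branching

A version of (b) also appears in [10, Theorem 5.9], and Gast, Gaujal, and Obrecht [2] use (b) to analyze a shifted empirical policy. Moseley et al. [4] study misspecified distributions without arrivals. The sequel [6] to [5] treats arbitrary size distributions. As we recall it, the sequel measures error by ratios of tails and uses a two-distribution variant of WINE. Section 2.2 shares that plan, and we do not claim it as ours.

Several other ingredients are known. The branching view of a busy period goes back to Kendall [3]. Summing one inequality per priority threshold is the achievable region method, and Lemma 2.1 is a continuous-age relative of the conservation laws for branching bandits of Bertsimas and Niño-Mora [1]. The weight $dx/x^2$ comes from WINE [7, 8]. Lemma 2.2 is the single-job WINE identity, written in the style of Weber's prevailing charges [11]. Our contribution is the short pathwise proof of Lemma 2.1 and the elementary proof of the guarantee that results.

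## 2. PROOF FOR FINITE-SUPPORT JOB SIZES

Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S>0$, which has finite support, largest value $m$, and tail $\bar F(a)=\mathbb P[S>a]$. The load is $\rho=\lambda\mathbb E[S]<1$, and preemption is free. A job's *age* is the service it has received.

A *policy* serves one job at a time, never idles while jobs are present, and decides from the history observed so far, possibly at random. It starts afresh in each busy period and switches jobs finitely often within it. We write $\mathbb E[T_\pi]$ for the mean response time of policy $\pi$.

Let $\bar G$ be the tail of the distribution the scheduler believes in. We assume it also has finite support and largest value $m$. Its *Gittins rank* at age $a\in[0,m)$ is

$$r(a)=\inf_{b>a}\frac{\int_a^b\bar G(t)\,dt}{\bar G(a)-\bar G(b)},\tag{2.1}$$

where a zero denominator gives $+\infty$. Let $\sigma$ be a policy that always serves a job of least rank, with any tie-breaking rule. All policies, including $\sigma$, run in the true queue.

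The infimum in (2.1) is attained at a support point, because lowering $b$ to the last support point in $(a,b]$ preserves the denominator. So $[0,m)$ splits into finitely many intervals $[u,v)$, on each of which $r$ is a minimum of finitely many positive, strictly decreasing affine functions. In particular, $\sigma$ switches only at arrivals, departures, and support points, so it is a policy in the above sense. So is true Gittins, which is the case $\bar G=\bar F$.

Consider a busy period that starts at time 0. For a function $f\ge0$ of age, let

$$C_\pi(f)=\mathbb E\bigg[\int_{\text{busy period}}\ \sum_{j\text{ present at }t}f(a_j(t))\,dt\bigg],$$

where $a_j(t)$ is the age of job $j$ at time $t$ under $\pi$. Then $C_\pi(1)$ is the expected sum of response times in the busy period. The busy period contains $1/(1-\rho)$ jobs on average, so renewal-reward gives

$$\mathbb E[T_\pi]=(1-\rho)\,C_\pi(1).\tag{2.2}$$

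Finally, define

$$R(a,b)=\sup_{a\le u\le b}r(u),\qquad h(a)=\int_a^m\frac{\bar F(b)}{\bar F(a)}\,\frac{db}{R(a,b)}.\tag{2.3}$$

The proof has three steps:

- (Section 2.1) The policy $\sigma$ minimizes $C_\pi(h)$.
- (Section 2.2) If $\bar G$ is close to $\bar F$, then $h$ is close to 1.
- (Section 2.3) The empirical tail is probably close to $\bar F$.

### 2.1 Exact Optimality on the Busy Period Tree

Draw a job of size $S$ as its segment of ages $[0,S)$, and mark the segment with a Poisson process of rate $\lambda$. Each mark is the birth of a child, which gets its own independent marked segment. A job has $\rho<1$ children on average, so one root job generates an almost surely finite tree of finite mean total length.

To run a policy on this tree, let each child arrive when its parent's age reaches the corresponding mark. The policy has seen only the part of the tree that it has served. Memorylessness, applied from each decision to the next, therefore gives the following.

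> (∗) Given the history up to time $t$, the futures of the jobs present are independent. A job of age $a$ has size distributed as $(S\mid S>a)$. Its remaining segment carries Poisson marks of rate $\lambda$, each the root of a fresh copy of the tree.

Exactly one job ages at any moment, so arrivals are Poisson of rate $\lambda$ with i.i.d. sizes. The same tree thus realizes the M/G/1 busy period under every policy.

**Lemma 2.1.** *Every policy $\pi$ satisfies $C_\sigma(h)\le C_\pi(h)$.*

*Proof.* Fix $x>0$. Call an age $a$ *good* if $r(a)\le x$, and *bad* otherwise. A *run* is a maximal interval of good ages in one job's segment. Each job has finitely many runs, all of the form $[u,v)$, and almost surely no mark falls on an endpoint. If a job is born during a run of its parent and age 0 is good, link the child's first run to that run.

Call the resulting connected sets of runs *clusters*. They depend on the tree but not on the policy. A cluster *opens* when a job reaches the start of the cluster's first run, and it stays open until all of it has been served. Let $W_\pi(t)$ be the total unserved length of the open clusters at time $t$.

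Service moves away from the root. Hence the unserved part of the open clusters splits into one piece for each job present at a good age. That piece is the rest of the job's current run, together with all runs linked below that rest.

*Pathwise comparison.* Consider a cluster of length $L$. At $s$ time units after it opens, at least $L-s$ of it is unserved. So it contributes at least $L^2/2$ to $\int_0^\infty W_\pi(t)\,dt$, with equality if it is served without interruption from its opening.

The policy $\sigma$ achieves equality for every cluster. While a cluster is open, some job has a good age, so $\sigma$ serves inside a run. Such service opens no new cluster: a newborn of good age joins the cluster being served, and a job can reach its next run only by being served at bad ages. Thus at most one cluster is open at a time, and it receives all the service. Therefore, almost surely,

$$\int_0^\infty W_\sigma(t)\,dt\le\int_0^\infty W_\pi(t)\,dt.\tag{2.4}$$

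*Taking expectations.* For a job of age $a$, the rest of the current run contains age $b\ge a$ exactly when the job's size exceeds $b$ and $R(a,b)\le x$. By (∗), its mean length is

$$w_x(a)=\int_a^m\frac{\bar F(b)}{\bar F(a)}\,\mathbf 1[R(a,b)\le x]\,db,$$

which is 0 if $a$ is bad. On average, $\lambda w_x(a)$ children are born along it. Each adds the same mean length $\ell_x$ to the job's piece, where $\ell_x<\infty$ is the mean length of the cluster starting at age 0 of a fresh tree's root. (Set $\ell_x=0$ if age 0 is bad.) The piece thus has mean length $(1+\lambda\ell_x)\,w_x(a)$. Summing over jobs and integrating over time gives

$$\mathbb E\bigg[\int_0^\infty W_\pi(t)\,dt\bigg]=(1+\lambda\ell_x)\,C_\pi(w_x).$$

The factor $1+\lambda\ell_x$ does not depend on the policy, so (2.4) yields $C_\sigma(w_x)\le C_\pi(w_x)$. Now integrate against $dx/x^2$. By Tonelli's theorem, $\int_0^\infty w_x(a)\,dx/x^2=h(a)$, and the lemma follows. □

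### 2.2 Gittins with a Misspecified Tail

The next lemma says that $h$ would equal 1 if the scheduler's belief were correct.

**Lemma 2.2.** *For every $a\in[0,m]$,*

$$\int_a^m\frac{\bar G(t)}{R(a,t)}\,dt=\bar G(a).$$

*Proof.* We induct on the number of support points above $a$. For $a=m$, both sides are 0. For $a<m$, let $b$ be a support point attaining (2.1), and set

$$D(u,v)=\int_u^v\bar G(t)\,dt-r(a)\big(\bar G(u)-\bar G(v)\big).$$

Then $D$ is additive over adjacent intervals, $D(a,v)\ge0$ for all $v\ge a$, and $D(a,b)=0$. This has two consequences.

- For $u\in[a,b)$, we have $D(u,b)=-D(a,u)\le0$, so $r(u)\le r(a)$.
- For $v>b$, we have $D(b,v)=D(a,v)\ge0$, so $r(b)\ge r(a)$ if $b<m$.

Hence $R(a,t)=r(a)$ on $[a,b)$, and $R(a,t)=R(b,t)$ on $[b,m)$. The integral over $[a,b)$ is $\bar G(a)-\bar G(b)$ because $D(a,b)=0$. The integral over $[b,m)$ is $\bar G(b)$ by induction. □

**Theorem 2.3.** *Suppose $\beta\bar F\le\bar G\le\alpha\bar F$ for constants $0<\beta\le\alpha$. Then every policy $\pi$, and true Gittins in particular, satisfies*

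$$\mathbb E[T_\sigma]\le\Big(\frac\alpha\beta\Big)^2\,\mathbb E[T_\pi].$$

*Proof.* Let $\gamma=\alpha/\beta$. The ratio $\bar F(b)/\bar F(a)$ in (2.3) is within a factor $\gamma$ of $\bar G(b)/\bar G(a)$, so Lemma 2.2 gives $1/\gamma\le h\le\gamma$. By Lemma 2.1,

$$C_\sigma(1)\le\gamma\,C_\sigma(h)\le\gamma\,C_\pi(h)\le\gamma^2\,C_\pi(1).$$

Now apply (2.2). □

**Remark 2.4.** If two PMFs satisfy $\beta p_1\le p_2\le\alpha p_1$, then so do their tails. Theorem 2.3 therefore contains the misspecification bound [5, Theorem 2.4]. We read that statement as its proof requires, with $p_2$ having no mass outside the support of $p_1$. This always holds when $p_2$ is an empirical PMF.

### 2.3 Sample Bound for Empirical Gittins

Now let $\bar G$ be the empirical tail of $n$ i.i.d. samples of $S$, drawn independently of the queue. Write $T_{\mathrm{emp}}$ and $T_{\mathrm{true}}$ for response times under empirical and true Gittins. If the sample misses the size $m$, empirical Gittins may treat ages beyond the sample in any way, since this case falls within the failure event below.

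**Theorem 2.5** (Theorem 2.6 of [5])**.** *Suppose $S$ takes $k$ values, the least likely of which has probability $q$. For $\delta,\varepsilon\in(0,1)$ and*

$$n\ge\frac{2+\varepsilon}{q\varepsilon^2}\log\frac{2k}{\delta},$$

*the following holds with probability at least $1-\delta$ over the sample:*

$$\mathbb E[T_{\mathrm{emp}}\mid\bar G]\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\,\mathbb E[T_{\mathrm{true}}].$$

*Proof.* Both tails vanish on $[m,\infty)$. The support of $S$ cuts $[0,m)$ into $k$ intervals on which both are constant. On each of these, $n\bar G(a)$ is binomial with mean $n\bar F(a)\ge nq$. The Chernoff bound states that a binomial variable $X$ of mean $\mu$ satisfies

$$\mathbb P\big[|X-\mu|>\varepsilon\mu\big]\le2e^{-\varepsilon^2\mu/(2+\varepsilon)}.$$

So $(1-\varepsilon)\bar F\le\bar G\le(1+\varepsilon)\bar F$ everywhere, except with probability at most $2ke^{-\varepsilon^2nq/(2+\varepsilon)}\le\delta$. When these inequalities hold, the sample contains $m$, and Theorem 2.3 applies with $\beta=1-\varepsilon$ and $\alpha=1+\varepsilon$. □

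**Remark 2.6.** The proof uses only that $\bar F\ge q$ on $[0,m)$. So $q$ may be replaced by $\mathbb P[S=m]$, which can be much larger.

## 3. OPEN QUESTION: THE TREE ARGUMENT FOR GENERAL SIZES

Theorems 2.3 and 2.5 concern finite supports, as do the theorems of [5] that they recover. We have not reproved the extensions to general distributions in [5, Remark 2.5] and [6].

For a general belief $\bar G$, the rank can increase continuously, so $\sigma$ may have to share the server, and the good ages need not form finitely many intervals. The lower bound of $L^2/2$ per cluster uses only that the server has unit speed. However, the equality case and the induction in Lemma 2.2 would both need more care. We leave open whether a proof of similar length covers that setting.
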